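\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\FDP}{FDP}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}_0}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\uBH}{u_{\mathrm{BH}}}

\title{Limits to False Discovery Rate Control with Average Significance Level Controlling Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Armstrong (2022) showed that step-up procedures adjusted for arbitrary dependence control the false discovery rate (FDR) when the $m$ $p$-values are valid only on average. We ask how much more any nonrandomized procedure can reject at FDR level $q<1/2$. For every symmetric procedure with the same guarantee, a single adjusted step-up procedure with nominal level $\log\{1/(1-q)\}$ makes at least a fraction $1-q$ of its rejections, on every data set in which at least $a=\lfloor qm\rfloor+1$ of the $p$-values exceed $a/m$. Both constants are sharp as $m\to\infty$. A step-up procedure that uses its full level is admissible if and only if its largest critical value is below $1/m$. For procedures that need only be valid under independence, we find the largest attainable limiting proportion of rejections, assuming that the $p$-values have a continuous, strictly increasing and concave limiting distribution function under which the Benjamini--Hochberg procedure rejects a positive proportion.
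\end{abstract}

\section{Introduction}

Let $p_1,\ldots,p_m$ be $p$-values for $m$ hypotheses, of which those indexed by $\cH$ are true. A classical null $p$-value satisfies $P(p_i\le u)\le u$. Armstrong (2022) proposed asking only for \emph{average significance level} control:
\begin{align}\label{eq:avg}
\sum_{i\in\cH}P(p_i\le u)\le mu\quad\text{for all }u\in[0,1].
\end{align}
Such $p$-values, also called compound $p$-values, arise by inverting intervals with average coverage. Armstrong proved that (\ref{eq:avg}) is enough for the step-up procedures of Benjamini and Yekutieli (2001, BY) and Blanchard and Roquain (2008) to control the false discovery rate (FDR) under arbitrary dependence. He also gave an asymptotic guarantee for the procedure of Benjamini and Hochberg (1995, BH), and an example in which the adaptive procedure of Storey (2002) fails.

This paper gives converses to these results. Our main finding is that, under (\ref{eq:avg}) and arbitrary dependence, the Blanchard--Roquain class is nearly complete. Take any symmetric nonrandomized procedure that controls FDR at level $q<1/2$. Then one member of that class, run at level
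\[
L=\log\frac1{1-q}=q+\frac{q^2}{2}+\cdots,
\]
makes at least a fraction $1-q$ of its rejections on every data set, apart from those in which almost all $p$-values are small. For $q=0.05$, a step-up procedure at level $0.0513$ reproduces $95\%$ of the discoveries whenever, roughly, more than $5\%$ of the $p$-values exceed $0.05$. Neither $L$ nor $1-q$ can be improved, and the statement is false for classical $p$-values. We also determine which step-up procedures are admissible, and how much adaptation to the proportion of nulls remains possible under independence.

The bounds come from a feature of (\ref{eq:avg}) with no classical counterpart. If there are $a$ true nulls, the condition is vacuous for $u\ge a/m$. A least favorable distribution can therefore place null $p$-values anywhere above $a/m$ at no cost.

The closest work on (\ref{eq:avg}) concerns particular procedures. Barber and Samworth (2025) show that BH has FDR at most $1.93q$ under independence, that it can reach $7q/6$, and that positive dependence allows inflation of order $\log m$. Ignatiadis, Wang and Ramdas (2024) represent every FDR controlling procedure as the $e$-BH procedure of Wang and Ramdas (2022) applied to compound $e$-values. Those $e$-values are built from the procedure itself and may depend on all of the data, whereas our comparison uses $m$ fixed critical values.

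For classical $p$-values, Guo and Rao (2008) show that the BY constant cannot be increased. Outside the step-up class there are uniform improvements: Xu et al.\ (2025) obtain one by closure, Sun and Wang (2026) show that it is itself inadmissible, and Ramdas (2026) gives another. Sun and Wang also derive complete classes for procedures based on $e$-values. Our results show that almost none of this room for uniform improvement survives under (\ref{eq:avg}). The duality step in our main proof follows an idea used by Vovk, Wang and Wang (2022) for merging $p$-values. We do not consider external randomization, which can improve BY (Xu and Ramdas, 2023).

Section \ref{sec:setup} gives definitions and a summary. Section \ref{sec:finite} states and proves the finite sample results, and Section \ref{sec:asym} treats $m\to\infty$. The Supplementary Material contains the asymptotic proof and two counterexamples.

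\section{Setup and Overview of Results}\label{sec:setup}

Throughout, $m\ge2$, $0<q<1/2$ and $[m]=\{1,\ldots,m\}$. A \emph{procedure} is a Borel map $\cR$ from $p\in[0,1]^m$ to subsets of $[m]$, so it is nonrandomized. Its false discovery proportion is $\FDP=\#(\cR(p)\cap\cH)/(\#\cR(p)\vee1)$, and $\FDR=E_P\FDP$. We call $\cR$
\begin{itemize}
\item \emph{valid} if $\FDR\le q$ for every $(P,\cH)$ satisfying (\ref{eq:avg});
\item \emph{symmetric} if permuting the $p$-values permutes the rejections in the same way;
\item \emph{admissible} if it is valid and no other valid $\cR'$ has $\cR'(p)\supseteq\cR(p)$ for all $p$.
\end{itemize}
No monotonicity is assumed.

Write $p_{(1)}\le\cdots\le p_{(m)}$ for the ordered $p$-values, and set $p_{(0)}=0$. Given critical values $0=t_0\le t_1\le\cdots\le t_m\le1$, the step-up procedure $\cS_t$ rejects the $k$ smallest $p$-values, where $k$ is the largest index with $p_{(k)}\le t_k$. Define its \emph{level} as
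\begin{align}\label{eq:level}
\ell(t)=\sum_{k=1}^m\frac{m(t_k-t_{k-1})}{k}=t_m+\sum_{k=1}^{m-1}\frac{mt_k}{k(k+1)}.
\end{align}
The Blanchard--Roquain critical values are $t_k=(q/m)\int_{(0,k]}x\,d\nu(x)$ for a probability measure $\nu$ on $(0,\infty)$. These are exactly the $t$ with $\ell(t)\le q$. In one direction, the $k$th term of the first sum in (\ref{eq:level}) is at most $q\nu((k-1,k])$. In the other, let $q\nu(\{k\})$ equal that term and put any remaining mass at $m+1$. BY has $t_k=qk/(mh_m)$, where $h_m=\sum_{k\le m}1/k$.

Armstrong (2022) establishes the following under (\ref{eq:avg}).
\begin{itemize}
\item[(i)] $\cS_t$ is valid whenever $\ell(t)\le q$ (his Corollary 3.1).
\item[(ii)] BH controls FDR asymptotically under weak dependence, when it rejects a nonvanishing proportion of the hypotheses.
\item[(iii)] Inserting an estimate of $\#\cH/m$ into BH can destroy FDR control, even in the limit.
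\end{itemize}
Section \ref{sec:complete} compares the class in (i) with all symmetric valid procedures. Section \ref{sec:admissible} asks when one of its members can be uniformly improved. Sections \ref{sec:indep} and \ref{sec:asym} locate the boundary between (ii) and (iii).

We use two consequences of (\ref{eq:avg}) repeatedly. Null $p$-values are positive almost surely. Also, for bounded nonincreasing $f\ge0$, applying (\ref{eq:avg}) to the intervals $\{f>y\}$ and integrating over $y$ gives
\begin{align}\label{eq:cal}
E_P\sum_{i\in\cH}f(p_i)\le m\int_0^1f(u)\,du.
\end{align}

\section{Finite Sample Results}\label{sec:finite}

\subsection{Near Completeness of Step-Up Procedures}\label{sec:complete}

Let $a=\lfloor qm\rfloor+1$ and
\[
\cD=\big\{p\in[0,1]^m:\#\{i:p_i>a/m\}\ge a\big\}.
\]
We say that $t$ \emph{covers} $\cR$ if
\[
\#\big(\cR(p)\cap\cS_t(p)\big)\ge(1-q)\,\#\cR(p)\quad\text{for all }p\in\cD.
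\]

\begin{theorem}\label{thm:complete}
Let $L=\log\{1/(1-q)\}$.
\begin{itemize}
\item[(a)] Every symmetric valid procedure is covered by some $t$ with $\ell(t)\le L$.
\item[(b)] Fix $0\le\lambda<L$. For all large $m$, there is a symmetric valid procedure that is not covered by any $t$ with $\ell(t)\le\lambda$.
\item[(c)] Fix $0\le\lambda<1$ and $\gamma>1-q$. For all large $m$, there are a symmetric valid $\cR$ and a point $p\in\cD$ such that $\#\cS_t(p)<\gamma\,\#\cR(p)$ for every $t$ with $\ell(t)\le\lambda$.
\end{itemize}
\end{theorem}

The proof of (a) uses null sets of size $a$ only. On $\cD$, any smaller set of rejections can be padded to this size with large $p$-values. As a result, one function bounds the contribution of all such sets to the FDP.

\begin{lemma}\label{lem:dual}
Let $\cR$ be symmetric and valid, and let $\mathcal X\subset\cD$ be a finite set on which $\cR$ is nonempty. There are $c\ge0$ and a nonincreasing, left continuous step function $f\ge0$, with $c+m\int_0^1f\le q$, such that
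\begin{align}\label{eq:dual}
\frac{\#B}{\#\cR(x)}\le c+\sum_{i\in B}f(x_i)
\end{align}
for every $x\in\mathcal X$ and every $B\subseteq\{i\in\cR(x):x_i>0\}$ with $\#B\le a$.
\end{lemma}

\begin{proof}
Take such a pair $(x,B)$. Since $x\in\cD$, we can extend $B$ to a set of size $a$ by adding indices with $x_i>a/m$. Permute the coordinates of $x$ so that this set becomes $\cH=[a]$, and call the result $x^B$. By symmetry, the FDP at $x^B$ is at least $\#B/\#\cR(x)$.

Let $\mathcal U$ be the finite set of positive values taken by coordinates of points in $\mathcal X$. Consider weights $w_{x,B}\ge0$ with
\begin{align}\label{eq:lp}
\sum_{x,B}w_{x,B}\le1,\qquad
\sum_{x,B}w_{x,B}\,\#\{i\in B:x_i\le v\}\le mv\quad(v\in\mathcal U).
\end{align}
Let $P$ put mass $w_{x,B}$ on $x^B$ and the remaining mass on $\mathbf 1=(1,\ldots,1)$. For $u\ge a/m$, (\ref{eq:avg}) holds because $\#\cH=a$. For $u<a/m$, only the coordinates coming from $B$ contribute, so (\ref{eq:avg}) follows from (\ref{eq:lp}). Validity therefore gives
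\[
\sum_{x,B}w_{x,B}\frac{\#B}{\#\cR(x)}\le q
\]
for all weights satisfying (\ref{eq:lp}). By duality for finite linear programs, there are multipliers $c\ge0$ and $y_v\ge0$ with $c+m\sum_vvy_v\le q$ such that (\ref{eq:dual}) holds for $f(u)=\sum_{v\in\mathcal U}y_vI(u\le v)$. Finally, $\int_0^1f=\sum_vvy_v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complete}(a)]
For $x\in\cD$ with $k=\#\cR(x)\ge1$, let $z_1\le\cdots\le z_k$ be the rejected $p$-values. We will find $t$ with $\ell(t)\le L$ such that, for every such $x$,
\begin{align}\label{eq:cross}
z_j\le t_j\quad\text{for some integer }j\in[(1-q)k,k].
\end{align}
Then $x_{(j)}\le t_j$, so $\cS_t$ rejects every $p$-value that is at most $t_j$. These include $z_1,\ldots,z_j$, and so $t$ covers $\cR$.

The set of critical value vectors with $\ell(t)\le L$ is compact, and each $x$ defines a closed subset through (\ref{eq:cross}). It is thus enough to satisfy (\ref{eq:cross}) on an arbitrary finite set $\mathcal X$ of such points. Take $c$ and $f$ from Lemma \ref{lem:dual}.

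Suppose first that $c=q$, so that $f=0$ on $(0,1]$. If $b$ of the $z_j$ are positive, (\ref{eq:dual}) gives $\min(a,b)\le qk$. Since $a>qk$, we have $b\le qk$. Hence (\ref{eq:cross}) holds with $t=0$ and $j=k-b$.

Now suppose that $c<q$, and set
\[
t_j=\max\Big\{u\in[0,1]:f(u)\ge\frac{q-c}{Lj}\Big\},
\]
with $\max\emptyset=0$. These values are nondecreasing in $j$. On $(t_{j-1},t_j]$ we have $1/j\le Lf/(q-c)$, so
\[
\ell(t)\le\frac{L}{q-c}\,m\int_0^1f\le L.
\]
Fix $x\in\mathcal X$ and let $j_0=\lfloor(1-q)k\rfloor+1$. If $z_{j_0}=0$, then (\ref{eq:cross}) holds. Otherwise, since $k-j_0+1=\lceil qk\rceil\le a$, inequality (\ref{eq:dual}) applies both to $z_{j_0},\ldots,z_k$ and to the possibly empty list $z_{j_0+1},\ldots,z_k$. Average the two inequalities, giving the first the weight $j_0-(1-q)k\in(0,1]$. This yields
\[
q\le c+\int_{(1-q)k}^kf(z_{\lceil s\rceil})\,ds.
\]
If $z_j>t_j$ for all $j_0\le j\le k$, then the integral is strictly less than
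\[
\frac{q-c}{L}\int_{(1-q)k}^k\frac{ds}{s}=q-c,
\]
a contradiction. So (\ref{eq:cross}) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complete}(b)]
Fix $\varepsilon\in(0,L-\lambda)$ and put
\[
\theta=\min(q,\varepsilon/2),\qquad\Lambda=1+\log m,\qquad f(u)=\frac{\theta}{\Lambda\,(mu\vee1)}.
\]
Then $m\int_0^1f=\theta$. Given $p$, let $K=\{i:p_i<1\}$. Let $\cR$ reject $K$ if
\begin{align}\label{eq:relaxed}
\sum_{i\in K:\,p_i>0}\Big(\frac1{\#K}-f(p_i)\Big)_+\le q-\theta,
\end{align}
and reject nothing otherwise. This procedure is symmetric. Almost surely $\FDP\le q-\theta+\sum_{i\in\cH}f(p_i)$, so it is valid by (\ref{eq:cal}).

Suppose that $t$ covers $\cR$ and $\ell(t)\le\lambda$. Define $z_j=t_j+\varepsilon j/(m\Lambda)$. Since $h_m\le\Lambda$,
\begin{align}\label{eq:zlevel}
z_m\le\ell(z)\le\lambda+\varepsilon<L<1.
\end{align}
For an integer $k\in[\Lambda^2,m-a]$, let $W_k$ be the set of integers in $[(1-q)k,k]$. Consider the point with $p_j=0$ for $j<(1-q)k$, $p_j=z_j$ for $j\in W_k$, and $p_j=1$ for $j>k$. It lies in $\cD$. At this point $\cS_t$ rejects only the zeros, of which there are fewer than $(1-q)k$. Since $t$ covers $\cR$, condition (\ref{eq:relaxed}) must fail there.

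For $j\in W_k$ and large $m$, we have $j\ge k/2$ and $mz_j\ge\varepsilon j/\Lambda\ge1$. Hence $f(z_j)=\theta/(\Lambda mz_j)\le\theta/(\varepsilon j)\le1/k$, and the positive parts in (\ref{eq:relaxed}) can be dropped. As $\#W_k\le qk+1$, the failure of (\ref{eq:relaxed}) gives
\[
\sum_{j\in W_k}\frac1{mz_j}<\Lambda\Big(1+\frac1{\theta k}\Big).
\]
Also $\sum_{j\in W_k}\{j(j+1)\}^{-1/2}=L+O(1/k)$. By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:window}
\sum_{j\in W_k}\frac{mz_j}{j(j+1)}\ge(1-o(1))\frac{L^2}{\Lambda},
\end{align}
uniformly in $k$ and $t$.

Start at $k=m-a$ and repeatedly replace $k$ by $\lceil(1-q)k\rceil-1$ until it falls below $\Lambda^2$. The resulting sets $W_k$ are disjoint. Each step lowers $\log k$ by $L+o(1)$, so there are $(1+o(1))\Lambda/L$ of them. Summing (\ref{eq:window}) and using (\ref{eq:level}) gives $\ell(z)\ge(1-o(1))L$. This contradicts (\ref{eq:zlevel}) for large $m$.
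\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complete}(c)]
We use augmentation, as in van der Laan, Dudoit and Pollard (2004). Fix $\lambda'\in(\lambda,1)$. Reject $K=\{i:p_i\le\lambda'\}$ if at most $q\#K$ of its $p$-values are positive, and reject nothing otherwise. Then $\FDP\le q$ almost surely. With $k=m-a$, let $p$ have $\lceil(1-q)k\rceil$ zeros, $\lfloor qk\rfloor$ entries equal to $\lambda'$, and $a$ ones. This procedure makes $k$ rejections at $p$. Since $t_m\le\ell(t)<\lambda'$, the step-up procedure makes $\lceil(1-q)k\rceil$, which is less than $\gamma k$ for large $m$.
\end{proof}

One consequence is that the harmonic factor in BY constrains every symmetric valid procedure, even at the points of $\cD$ most favorable to it.

\begin{corollary}
Let $\cR$ be symmetric and valid. Let $\tau_k$ be the supremum of the $\lceil(1-q)k\rceil$th smallest rejected $p$-value over all $p\in\cD$ with $\#\cR(p)=k$, and let $\tau_k=0$ if there is no such $p$. Then
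\[
\sum_{k=1}^m\frac{m\tau_k}{k(k+1)}\le L.
\]
In particular, if $\tau_k\ge\alpha k/m$ for $k=1,\ldots,n$, then $\alpha\le L/(h_{n+1}-1)$.
\end{corollary}
\begin{proof}
By (\ref{eq:cross}), $\tau_k\le t_k$ for all $k$. Now use (\ref{eq:level}).
\end{proof}

If only the numbers of rejections are compared, the restriction to $\cD$ can be removed by roughly doubling the level when $qm$ is large. Outside $\cD$, at least $m-a+1\ge(1-q)m$ of the $p$-values are at most $a/m$. Replacing $t_k$ by $t_k\vee(a/m)$ for $k\ge m-a+1$ thus gives $\#\cS_t(p)\ge(1-q)\#\cR(p)$ for every $p$, at level at most $L+a/(m-a+1)$.

The Supplementary Material shows that Theorem \ref{thm:complete}(a) fails without symmetry, and that it fails for procedures required to control FDR only for classical $p$-values.

\subsection{Admissibility}\label{sec:admissible}

We now fix a step-up procedure and allow competitors that need not be symmetric. If $\ell(t)<q$, then $\cS_t$ is improved by raising $t_m$, so let $\ell(t)=q$. Put $d_k=m(t_k-t_{k-1})$ and
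\[
\pi(n)=\sum_{k=1}^m\frac{d_k}{\min(n,k)},\qquad n_*=\min\{n\in[m]:\pi(n)<1\}.
\]
The function $\pi$ is nonincreasing, with $\pi(1)=mt_m$ and $\pi(m)=q$. It is the total probability that the construction below needs in order to reach FDR $q$ with $n$ nulls.

\begin{theorem}\label{thm:admissible}
Let $\ell(t)=q$.
\begin{itemize}
\item[(a)] Suppose that $\cR$ is valid and $\cR(p)\supseteq\cS_t(p)$ for all $p$. Then $\cR(p)=\cS_t(p)$ whenever at least $n_*$ of the $p$-values exceed $t_m$.
\item[(b)] The following procedure is valid: reject all hypotheses if fewer than $n_*$ of the $p$-values exceed $t_1$, and use $\cS_t$ otherwise. Hence $n_*$ cannot be replaced in (a) by a smaller positive integer.
\item[(c)] $\cS_t$ is admissible if and only if $t_m<1/m$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We use distributions of the kind introduced by Hommel (1983) and Guo and Rao (2008). Let $p(K,u)$ equal $u$ on $K\subseteq[m]$ and $1$ elsewhere. When $d_k>0$, let $U_k$ be uniform on $(t_{k-1},t_k]$. If $\#K=k$, then $\cS_t(p(K,U_k))=K$. A larger rejection set could have a smaller FDP at these points, so we first show that
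\begin{align}\label{eq:rigid}
\cR(p(K,U_k))=K\quad\text{almost surely, whenever $\#K=k$ and $d_k>0$.}
\end{align}

For $j\in[m]$, take $\cH=[m]\setminus\{j\}$ and draw $p$ from the following mixture.
\begin{itemize}
\item For each $i\in[m]$, use $p(\{i\},U_1)$ with probability $d_1/(m-1)$.
\item For each $k\ge2$, use $p(K,U_k)$ with probability $d_k/(k-1)$, where $K$ is an independent uniform draw from the sets of size $k$ that contain $j$.
\item With the remaining probability, use $p(\{j\},U_1)$ if $d_1>0$, and $\mathbf 1$ otherwise.
\end{itemize}
The first two items have total probability at most $2q<1$. On $[0,1)$, the measure $\sum_{i\in\cH}P(p_i\in\cdot)$ is $m$ times Lebesgue measure on $(0,t_m]$, so (\ref{eq:avg}) holds.

A nonempty rejection set has $\FDP=1-I(j\in\cR)/\#\cR$, whose average over $j$ is $1-1/m$. Average the FDR over $j$. The first item does not depend on $j$ and contributes exactly $d_1$. Component $k$ of the second contributes at least $d_k/k$, with equality only if $\cR=K$ almost surely. The third contributes a nonnegative amount. When $d_1>0$, that amount is zero only if $\cR=\{j\}$ almost surely for each $j$. These lower bounds sum to $q$, so validity forces equality in all of them. This proves (\ref{eq:rigid}).

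Now suppose that $x$ has at least $n=n_*$ coordinates above $t_m$ and that $r=\#\cR(x)>\#\cS_t(x)$. Some $i\in\cR(x)$ has $x_i>t_r$, since otherwise $\cS_t$ would make at least $r$ rejections. Let $\cH$ consist of $i$ and $n-1$ other indices whose coordinates exceed $t_m$. For each $k$, choose $K_k$ of size $k$ with $\#(K_k\cap\cH)=\min(n,k)$. Draw $p(K_k,U_k)$ with probability $d_k/\min(n,k)$, and put the remaining mass $1-\pi(n)>0$ on $\mathbf 1$. For $u<1$, the left side of (\ref{eq:avg}) equals $m\min(u,t_m)$. By (\ref{eq:rigid}), the components other than $\mathbf 1$ contribute $\sum_kd_k/k=q$ to the FDR.

Move a small mass $\varepsilon$ from $\mathbf 1$ to $x$, where it contributes at least $\varepsilon/r$. If $x_i>t_m$, make no other change. Otherwise $x_i\in(t_{k-1},t_k]$ for some $k>r$. In that case, take $\varepsilon\le m(x_i-t_{k-1})$ and move to $\mathbf 1$ the part of component $k$ on which $U_k\le t_{k-1}+\varepsilon/m$. This lowers the expected number of nulls at or below $x_i$ by $\varepsilon$, offsetting the new mass at $x_i$. It lowers the contribution of component $k$ by $\varepsilon/k$.

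In both cases (\ref{eq:avg}) holds for $u\le t_m$. All other new null mass, at most $n\varepsilon$ in total, lies at fixed points strictly above $t_m$, so (\ref{eq:avg}) holds for all $u$ when $\varepsilon$ is small. The FDR is now at least $q+\varepsilon/r$ in the first case and $q+\varepsilon/r-\varepsilon/k$ in the second. Both exceed $q$, a contradiction.

(b) Let $n=\#\cH\ge1$. Set $c=n/m$ if $n<n_*$, and $c=0$ otherwise. The sequence
\[
\varphi_k=\frac1k-\frac{c}{\min(n,k)},\qquad k\in[m],
\]
is nonnegative and nonincreasing. Let $f(u)=\varphi_k$ for the least $k\ge1$ with $u\le t_k$, and let $f(u)=0$ for $u>t_m$. We claim that $\FDP\le c+\sum_{i\in\cH}f(p_i)$.

If $\cS_t$ is used and makes $k\ge1$ rejections, $b$ of them null, then $b\le\min(n,k)$ and so $b/k\le c+b\varphi_k$. Each rejected $p$-value has $f(p_i)\ge\varphi_k$, which gives the claim. Suppose instead that fewer than $n_*$ of the $p$-values exceed $t_1$. If $n<n_*$, then $\FDP=c$. If $n\ge n_*$, some null $p$-value is at most $t_1$ and has $f(p_i)=1$. The claim follows, and (\ref{eq:cal}) gives
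\[
\FDR\le c+\sum_kd_k\varphi_k=q+c\{1-\pi(n)\}\le q.
\]
For $1\le n<n_*$, this procedure differs from $\cS_t$ at a point with $n$ ones and $m-n$ zeros.

(c) We have $t_m<1/m$ if and only if $n_*=1$. If $n_*=1$, then (a) applies unless all $p$-values are at most $t_m$, and there $\cS_t$ already rejects everything. If $n_*>1$, then (b) gives an improvement.
\end{proof}

In particular, the Bonferroni procedure is admissible as an FDR procedure under (\ref{eq:avg}). For BY, $\pi(n)=q(h_n+m/n-1)/h_m$, which gives the following.

\begin{corollary}
BY is admissible if and only if $qm<h_m$. For fixed $q$ and $m\to\infty$, it has $n_*\sim qm/\{(1-q)\log m\}$.
\end{corollary}

At $q=0.05$, BY is admissible exactly when $m\le104$. With $m=10{,}000$ it has $n_*=53$, so no valid uniform improvement adds a single rejection once $53$ of the $p$-values exceed $0.0052$.

\subsection{Independent $p$-Values}\label{sec:indep}

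Let $\FDR^*(\cR)$ be the supremum of the FDR over all $(P,\cH)$ that satisfy (\ref{eq:avg}) and have independent $p$-values. Define
\[
M_k(p)=\min_{0\le j\le k}\big\{\lfloor mp_{(j)}\rfloor+k-j\big\}.
\]
This has the form of the interpolation bounds on false discoveries in Blanchard, Neuvial and Roquain (2020), and part (b) below is the usual use of such a bound. Part (a) says that, under (\ref{eq:avg}), it also restricts every procedure at every data point.

\begin{theorem}\label{thm:indep}
\begin{itemize}
\item[(a)] If a procedure $\cR$ makes $k$ rejections at a point $x$, then $M_k(x)\le k\FDR^*(\cR)$.
\item[(b)] Let $\cR^\circ$ reject the $k$ smallest $p$-values, with ties broken by index, where $k\in[m]$ is the largest integer satisfying
\[
M_k(p)+2+\sqrt{m\log m}\le qk.
\]
If there is no such $k$, it rejects nothing. Then $\FDR^*(\cR^\circ)\le q$.
\end{itemize}
\end{theorem}

\begin{proof}
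(a) Assume $k\ge1$, and let $M=M_k(x)\le k$. Let $\cH$ index the $M$ largest rejected $p$-values. For $1\le i\le M$, the $i$th smallest of these is at least $x_{(j)}$, where $j=k-M+i$. The definition of $M$ gives $mx_{(j)}\ge M-k+j=i$. Hence the point mass at $x$ satisfies (\ref{eq:avg}). Its coordinates are independent, and its FDR is $M/k$.

(b) Let $V(u)=\#\{i\in\cH:p_i\le u\}$. By Hoeffding's inequality and a union bound, with probability at least $1-1/m$ we have $V(i/m)\le i+\sqrt{m\log m}$ for all $i\in[m]$. On this event, $V(u)\le\lfloor mu\rfloor+1+\sqrt{m\log m}$ for all $u$. For each $j\le k$, the $k$ smallest $p$-values include at most $V(p_{(j)})+k-j$ nulls. So if $\cR^\circ$ makes $k\ge1$ rejections, at most $qk-1$ are false, and $\FDP\le q-1/m$. If $q\ge1/m$, adding the probability of the complementary event gives $\FDR\le q$. If $q<1/m$, the procedure never rejects.
\end{proof}

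Part (a) does not depend on allowing degenerate distributions. If the supremum defining $\FDR^*$ is restricted to distributions with densities, the bound still holds for almost every $x$. To see this, use the uniform distribution on $x+[0,\varepsilon]^m$ and apply the Lebesgue density theorem to $\{p:\cR(p)=\cR(x)\}$.

\section{Asymptotic Results}\label{sec:asym}

We now let $m\to\infty$ and evaluate procedures along a sequence of distributions with
\begin{align}\label{eq:lln}
\frac1m\#\{i:p_i\le u\}\stackrel{p}{\to}F(u)\quad\text{for all }u\in[0,1].
\end{align}
Assume that $F$ is continuous, strictly increasing and concave, that $F(0)=0$, and that $u<qF(u)$ for some $u$. Let $\uBH$ be the unique positive solution of $u=qF(u)$. This is the limiting BH cutoff, and BH rejects a limiting proportion $F(\uBH)$, as in Genovese and Wasserman (2002). Let $\Delta=\max_u\{F(u)-u\}$, let $u_0$ be the largest maximizer, and set
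\[
\rho=\begin{cases}
F(\uBH)&\text{if }\uBH\le u_0,\\
\min\{1,\Delta/(1-q)\}&\text{if }\uBH>u_0.
\end{cases}
\]

\begin{theorem}\label{thm:asym}
Suppose that (\ref{eq:lln}) holds with $F$ as above. Every sequence of procedures with $\FDR^*(\cR)\le q+o(1)$ satisfies
\[
\#\cR(p)/m\le\rho+o_P(1),
\]
and $\#\cR^\circ(p)/m\stackrel{p}{\to}\rho$. Moreover, $\rho>F(\uBH)$ if and only if $\uBH>u_0$.
\end{theorem}

The proof is in the Supplementary Material. The theorem does not require symmetry, so it also covers procedures that use fixed weights or a prior ordering.

As an illustration, consider one-sided Gaussian tests with null proportion $\pi_0\in(0,1)$ and shift $\mu>0$:
\[
F(u)=\pi_0u+(1-\pi_0)F_1(u),\qquad F_1(u)=\Phi(\Phi^{-1}(u)+\mu).
\]
Here $u_0=\Phi(-\mu/2)$, and $\uBH>u_0$ is equivalent to $F_1(\uBH)>1-\uBH$. Since $\uBH\le q$, the limiting proportion rejected by BH cannot be exceeded whenever its limiting power $F_1(\uBH)$ is at most $1-q$. This holds whatever the value of $\pi_0$, so in this range the failure of Storey's procedure cannot be repaired by any other nonrandomized method of adaptation.

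Adaptation does become possible for very strong signals. If $\pi_0>q$ and $\mu\to\infty$, the proportion rejected by BH tends to $(1-\pi_0)/(1-q\pi_0)$, while $\rho$ tends to $(1-\pi_0)/(1-q)$. The latter is also the limit for the classical oracle that runs BH at level $q/\pi_0$.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Armstrong, T. B. (2022). False discovery rate adjustments for average significance level controlling tests. arXiv:2209.13686.
\item Barber, R. F. and Samworth, R. J. (2025). False discovery rate control with compound p-values. arXiv:2507.21465.
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.
\item Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.
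\item Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc confidence bounds on false positives using reference families. \emph{Ann. Statist.} 48, 1281--1303.
\item Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.} 2, 963--992.
\item Genovese, C. and Wasserman, L. (2002). Operating characteristics and extensions of the false discovery rate procedure. \emph{J. R. Stat. Soc. B} 64, 499--517.
\item Guo, W. and Rao, M. B. (2008). On control of the false discovery rate under no assumption of dependency. \emph{J. Statist. Plann. Inference} 138, 3176--3188.
\item Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. \emph{Biom. J.} 25, 423--430.
\item Ignatiadis, N., Wang, R. and Ramdas, A. (2024). Asymptotic and compound e-values: multiple testing and empirical Bayes. arXiv:2409.19812.
\item Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.
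\item Storey, J. D. (2002). A direct approach to false discovery rates. \emph{J. R. Stat. Soc. B} 64, 479--498.
\item Sun, L. and Wang, R. (2026). Admissibility and complete classes for false discovery rate control with e-values. arXiv:2607.14380.
\item van der Laan, M. J., Dudoit, S. and Pollard, K. S. (2004). Augmentation procedures for control of the generalized family-wise error rate and tail probabilities for the proportion of false positives. \emph{Stat. Appl. Genet. Mol. Biol.} 3, Article 15.
\item Vovk, V., Wang, B. and Wang, R. (2022). Admissible ways of merging p-values under arbitrary dependence. \emph{Ann. Statist.} 50, 351--375.
\item Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. \emph{J. R. Stat. Soc. B} 84, 822--852.
\item Xu, Z. and Ramdas, A. (2023). More powerful multiple testing under dependence via randomization. arXiv:2305.11126.
\item Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. Preprint.
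\end{list}

\newpage
\appendix
\section{Supplementary Material}

\subsection{Proof of Theorem \ref{thm:asym}}

Since $F$ is continuous and the empirical distribution functions are monotone, the convergence in (\ref{eq:lln}) is uniform. Hence $j/m=F(p_{(j)})+o_P(1)$ uniformly in $j$. Let $D(u)=\max_{0\le s\le u}\{F(s)-s\}$. Then, uniformly in $k$,
\[
\max_{0\le j\le k}\{j/m-p_{(j)}\}=D(p_{(k)})+o_P(1).
\]
The upper bound is immediate. For the lower bound, take $s<p_{(k)}$ and $j=\#\{i:p_i\le s\}$. Then $j\le k$ and $j/m-p_{(j)}\ge F(s)-s-o_P(1)$. Continuity covers $s=p_{(k)}>0$, and $j=0$ covers $p_{(k)}=0$. It follows that, uniformly in $k$,
\begin{align}\label{eq:psi}
\frac{M_k(p)-qk}{m}=\psi(p_{(k)})+o_P(1),\qquad\psi(u)=(1-q)F(u)-D(u).
\end{align}

By concavity, $\psi(u)=u-qF(u)$ on $[0,u_0]$, and $\psi(u)=(1-q)F(u)-\Delta$ on $[u_0,1]$. The first expression is negative on $(0,\uBH)$ and positive above $\uBH$. The second is strictly increasing. In both cases in the definition of $\rho$, we therefore have
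\[
\psi(u)<0\ \text{ if }0<F(u)<\rho,\qquad\psi(u)>0\ \text{ if }F(u)>\rho.
\]

Let $k=\#\cR(p)$. Theorem \ref{thm:indep}(a) and (\ref{eq:psi}) give $\psi(p_{(k)})\le o_P(1)$. For each $\eta>0$, the continuous function $\psi$ is positive and bounded away from zero on the compact set $\{u:F(u)\ge\rho+\eta\}$. Thus $k/m\le\rho+o_P(1)$. By Theorem \ref{thm:indep}(b), this applies to $\cR^\circ$.

Conversely, fix $y\in(0,\rho)$ and take $k=\lfloor ym\rfloor$. Then (\ref{eq:psi}) converges in probability to $\psi(F^{-1}(y))<0$. So this $k$ satisfies the inequality defining $\cR^\circ$ with probability tending to one. Letting $y\uparrow\rho$ gives $\#\cR^\circ(p)/m\stackrel{p}{\to}\rho$.

Finally, suppose that $\uBH>u_0$. Then $(1-q)F(\uBH)=F(\uBH)-\uBH<\Delta$. Also $F(\uBH)<1$, because $\uBH\le q<1$. Hence $\rho>F(\uBH)$. \qed

\subsection{Counterexample without Symmetry}

Let $J=\lfloor\log_2(m-a)\rfloor$, $G_0=\{1\}$ and $G_i=\{2^{i-1}+1,\ldots,2^i\}$ for $1\le i\le J$. Find the first group $G_i$ that contains a positive $p$-value. Reject $[2^i]$ if all $p$-values in $G_i$ are at most $q2^i/m$. Otherwise, or if there is no such group, reject nothing.

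Let $G_s$ be the first group containing a null; if there is none, the FDR is zero. Almost surely $i\le s$, and false rejections occur only when $i=s$. The FDP is therefore at most $2^{-s}\#\{j\in\cH:p_j\le q2^s/m\}$, so the procedure is valid.

For $1\le i\le J$, consider the point of $\cD$ that equals $0$ before $G_i$, $q2^i/m$ on $G_i$, and $1$ afterwards. Any $t$ with $t_m<1$ that covers the procedure must have $t_{2^i}\ge q2^i/m$. By (\ref{eq:level}), every covering $t$ then has $\ell(t)\ge\min(1,qJ/2)$, which exceeds $L$ for large $m$.

\subsection{Counterexample for Classical $p$-Values}

Let $q\le1/5$, and take $m$ large enough that $a\le m/4$. Reject $K=\{i:p_i\le1/4\}$ if $\#K\ge m-a$ and at most $3qm$ of all the $p$-values are positive. Otherwise reject nothing. This procedure is symmetric. If $\#\cH>3qm$, it almost surely rejects nothing. If $\#\cH\le3qm$, then for classical $p$-values with any dependence,
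\[
\FDR\le\frac{3qm/4}{m-a}\le q.
\]

Consider a point of $\cD$ with $\lfloor3qm\rfloor$ positive coordinates, of which $a$ equal $1$ and the others equal $1/4$. A step-up procedure of level below $1/4$ rejects only the zeros. Their share of $K$ tends to $(1-3q)/(1-q)<1-q$. For large $m$, covering this procedure therefore requires level at least $1/4>L$, however small $q$ is.

\end{document}
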